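# Time-Varying Vector Error-Correction Models: Detection Boundaries for the Cointegration Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak error correction can be before the cointegration rank in the time-varying model of Gao, Peng and Yan (2023) becomes impossible to determine. We test rank $r$ against rank $r+k$ in fixed dimension $d$, with Gaussian errors and coefficient functions that have $s\ge3$ bounded derivatives. Under the null, the non-unit roots stay away from the unit circle. Under the alternative, the smallest nonzero singular value of the long-run matrix is at least $\rho$ at every date. Let $m=d-r$. The minimax detection boundary for $\rho$ is $T^{-1}$ if $k=m$ is odd, $T^{-5s/(5s+1)}$ if $(m,k)$ is $(2,1)$, $(2,2)$ or $(3,2)$, and $T^{-4s/(4s+1)}$ otherwise. With constant coefficients it is always $T^{-1}$. A single test attains all these rates without logarithmic loss.

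**Keywords:** Cointegration Rank, Minimax Testing, Time-Varying Coefficients, Weak Error Correction

## 1 Introduction

Applied work with vector error-correction models (VECM) usually starts by choosing the cointegration rank. When the coefficients are constant, the limits of this step are well understood. Rank tests have nontrivial power against adjustment of order $T^{-1}$ (Johansen, 1995, Chapter 14), and optimality theory has been developed at that rate (Hallin et al., 2016; Zhou, 2023). The same rate applies under time-varying volatility (Boswijk and Zu, 2022).

Less is known when the adjustment itself changes. Bierens and Martins (2010) and Liao and Wang (2026) test for smooth change at a given rank, while Kvist and Vera-Valdés (2026) search for cointegration on subsamples. Closest to our question, Bykhovskaya and Phillips (2020) derive point optimal tests against a scalar root $1+c(t/T)/T$. Reiß and Winkelmann (2023) study detection rates for the rank of a time-varying covariance matrix. To our knowledge, no minimax rate is available for the cointegration rank under smoothly varying adjustment.

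We work with the model of Gao, Peng and Yan (2023), henceforth GPY:

$$\Delta y_t=\Pi(\tau_t)y_{t-1}+\sum_{j=1}^{p-1}\Gamma_j(\tau_t)\Delta y_{t-j}+u_t,\qquad \Pi(\tau)=\alpha(\tau)\beta^\top, \tag{1.1}$$

where $y_t\in\mathbb R^d$, $\tau_t=t/T$ and $1\le t\le T$. GPY require that, at every date, $\alpha(\tau)$ has full column rank and the frozen model is not explosive. Their Theorem 2.4 gives consistency of a singular-value ratio estimator of the rank for fixed coefficient functions. That estimator disregards values below $w_T=\log T\,\log\log(Th)/(Th)$, where $h$ is a bandwidth. Since $h$ may vanish slowly, one might hope that the classical rate $T^{-1}$ is almost attainable.

The difficulty is that $\alpha(\tau)$ can hide by turning, so that it averages to zero although it never vanishes. Whether it can turn without causing visible mean reversion depends on the shape of the set of admissible matrices, and hence on the dimensions involved.

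For Gaussian errors, $s\ge3$ bounded derivatives and a null whose non-unit roots stay away from the unit circle, our contributions are the following.

1. We prove lower bounds for testing rank $r$ against rank $r+k$. The rate $T^{-1}$ is unattainable whenever the alternative retains a common trend. For GPY's smoothness $s=3$, detecting one cointegrating relation requires adjustment of order $T^{-15/16}$ with two series and $T^{-12/13}$ with three or more.
2. We construct a test that attains these bounds for every $d$, $r$ and $k$, with unknown time-varying short-run dynamics and volatility.
3. We show that, below the boundary, a proper cointegration space cannot be estimated uniformly consistently even if its dimension is known.

Section 2 states the results, Section 3 explains them in a bivariate example, and Section 4 concludes. The proofs are in Appendix A.

Throughout, $|\cdot|$ is the Euclidean norm, the spectral norm or the length of an interval, and $\|\xi\|_2=(E|\xi|^2)^{1/2}$. We write $\sigma_j(\cdot)$ for the $j$th largest singular value and $A^+$ for the Moore–Penrose inverse. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line.

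## 2 The Methodology and Asymptotics

Section 2.1 sets up the problem, Section 2.2 gives the lower bound, and Section 2.3 gives a matching test.

### 2.1 The Testing Problem

Let $Y_t=(y_t^\top,\Delta y_t^\top,\ldots,\Delta y_{t-p+2}^\top)^\top\in\mathbb R^{dp}$, and write (1.1) in companion form:

$$Y_t=F(\tau_t)Y_{t-1}+Gu_t,\qquad y_t=SY_t.$$

Let $\Omega(\tau_t)=\operatorname{Var}(u_t)$ and $\theta=(\Pi,\Gamma_1,\ldots,\Gamma_{p-1},\Omega)$. We fix $d$, $p$, an integer $s\ge3$, and constants $L\ge2$ and $\eta\in(0,1)$. The function $\theta(\cdot)$ may depend on $T$.

**Assumption 1.**

1. $\beta^\top\beta=I_{r_0}$. For every $\tau\in[0,1]$, $\alpha(\tau)$ has rank $r_0$, exactly $d-r_0$ eigenvalues of $F(\tau)$ equal one, and the others have modulus below one.
2. Each matrix in $\theta(\cdot)$ is $s$ times continuously differentiable, with derivatives of orders $0,\ldots,s$ bounded in norm by $L$. Also, $\Omega(\tau)\ge L^{-1}I_d$.
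3. The $u_t$ are independent $N(0,\Omega(\tau_t))$, and $y_t=0$ for $t\le0$.

Part 1 is GPY's rank and root condition, with a normalisation of $\beta$. Part 2 is a uniform version of their smoothness condition, in which $s=3$. Part 3 is more restrictive than their conditions. The lower bound carries over to any larger class of models, but the upper bound uses Gaussianity.

Fix $0\le r<r+k\le d$ and put $m=d-r$. Among the models satisfying Assumption 1, define

$$\begin{aligned}
\mathbb H_0&:\ r_0=r,\text{ and the non-unit eigenvalues of }F(\tau)\text{ have modulus at most }1-\eta\text{ for all }\tau;\\
\mathbb H_1(\rho)&:\ r_0=r+k,\text{ and }\sigma_{r+k}(\Pi(\tau))\ge\rho\text{ for all }\tau.
\end{aligned}$$

Under the alternative, any number of roots may be close to the unit circle. The minimax risk over all tests $\phi$ is

$$\mathcal R_T(\rho)=\inf_\phi\Big\{\sup_{\mathbb H_0}E\phi+\sup_{\mathbb H_1(\rho)}E(1-\phi)\Big\}.$$

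Put $\rho_{4}=T^{-4s/(4s+1)}$, $\rho_{5}=T^{-5s/(5s+1)}$ and

$$\rho_T^*=\begin{cases}T^{-1}&\text{if }k=m\text{ is odd},\\ \rho_5&\text{if }(m,k)\in\{(2,1),(2,2),(3,2)\},\\ \rho_4&\text{otherwise.}\end{cases}\tag{2.1}$$

Finally, let $N_4$ and $N_5$ be the smallest powers of two that are at least $T^{4/(4s+1)}$ and $T^{4/(5s+1)}$, respectively.

### 2.2 The Lower Bound

**Theorem 2.1.** *Let Assumption 1 hold and let $\rho_T>0$.*

1. *If $\rho_T/\rho_T^*\to0$, then $\mathcal R_T(\rho_T)\to1$.*
2. *If $T\rho_T\to0$, the same holds with both hypotheses restricted to constant coefficients.*

*Both statements remain true when $\Gamma_j\equiv0$ and $\Omega\equiv I_d$ are known.*

Thus no test improves on guessing below (2.1). The same construction limits estimation.

**Corollary 2.1.** *Let Assumption 1 hold and let $0<\rho_T=o(\rho_T^*)$.*

1. *Every rank estimator satisfies $\sup_{\mathbb H_0\cup\mathbb H_1(\rho_T)}\Pr(\hat r\ne r_0)\ge1/2-o(1)$.*
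2. *If $k<m$, every estimator $\hat\beta$ satisfies $\sup_{\mathbb H_1(\rho_T)}\Pr(|\hat\beta\hat\beta^\top-\beta\beta^\top|\ge1/2)\ge1/2-o(1)$.*

The corollary does not contradict GPY, whose coefficient functions are fixed. It shows how far their results can be extended. For example, take $s=3$, $k<m$ and $h=T^{-a}$ with $0<a<1/16$. Then adjustment that exceeds $w_T$ by a small power of $T$ at every date can escape every procedure. Likewise, the precision of $\hat\beta$ in their Theorem 2.2 is governed by $T^2\alpha^\top\Omega^{-1}\alpha$. Part 2 shows that this matrix can diverge polynomially at every date while uniformly consistent estimation remains impossible.

### 2.3 A Test That Attains the Bound

We may assume that $T$ is a power of two. Discarding at most half of the sample preserves both hypotheses and changes (2.1) only by a bounded factor.

Split the sample into windows of length $n$, the power of two in $[T^{1/3},2T^{1/3})$. On each window, regress $\Delta y_t$ on $Y_{t-1}$ by least squares and compute the residual covariance matrix. This gives a piecewise constant estimator $\hat\theta(\cdot)$. Put $\delta_T=T^{-1/6}\log T$.

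Let $\Theta_0$ be the compact set of values that $\theta(\tau)$ can take under $\mathbb H_0$. On a small compact neighbourhood $\Theta_1$ of $\Theta_0$, the matrix $F$ has $m$ eigenvalues within $\eta/4$ of one, and the others have modulus at most $1-3\eta/4$. The spectral projector $P$ of the first group is a smooth function on $\Theta_1$. So is

$$\Lambda(\theta)=(SPG)\,\Omega\,(SPG)^\top,$$

which on $\Theta_0$ is the long-run variance of $\Delta y_t$.

For a power of two $N$, let $B_j=[(j-1)/N,j/N]$ and $D_j=y_{jT/N}-y_{(j-1)T/N}$. For a dyadic interval $\mathcal I\subset[0,1]$, define

$$RC_N(\mathcal I)=\frac1T\sum_{B_j\subset\mathcal I}D_jD_j^\top .$$

Set $\epsilon_N=N^{-1/2}$ for $N\in\{N_4,N_5\}$ and $\epsilon_N=N^{-1/4}$ otherwise. For $K\ge2$, the test $\phi_K$ accepts $\mathbb H_0$ exactly when the following three conditions hold.

- **(a)** $|y_t-y_{t'}|\le K(T|t-t'|)^{1/4}$ for all $0\le t'<t\le T$.
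- **(b)** $\hat\theta(\tau)$ lies in $\Theta_1$ and within $\delta_T$ of $\Theta_0$ for all $\tau$.
- **(c)** $\big|RC_N(\mathcal I)-\int_{\mathcal I}\Lambda(\hat\theta(\tau))\,d\tau\big|\le K\epsilon_N/|\mathcal I|$ for all dyadic $\mathcal I$ and all powers of two $N\in[1/|\mathcal I|,N_4]$.

Condition (c) is a local matrix version of the variance comparison of Lo and MacKinlay (1988).

**Theorem 2.2.** *Let Assumption 1 hold and fix $K\ge2$.*

1. *$\limsup_T\sup_{\mathbb H_0}E\phi_K\le C/K^2$, where $C$ depends only on $(d,p,s,L,\eta)$.*
2. *If $\rho_T/\rho_T^*\to\infty$, then $\sup_{\mathbb H_1(\rho_T)}E(1-\phi_K)\to0$. Consequently, $\mathcal R_T(\rho_T)\to0$.*
3. *Against the constant-coefficient members of $\mathbb H_1(\rho_T)$, the condition $T\rho_T\to\infty$ suffices.*

Theorems 2.1 and 2.2 identify (2.1) as the detection boundary and show that the loss relative to $T^{-1}$ is caused by time variation. The exponent $4s/(4s+1)$ is that of Ingster (1993) for a smooth signal in white noise of level $1/T$. The other two cases arise from combining the rank and root conditions at every date.

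## 3 A Bivariate Example

This section explains the exponents informally. Take $d=2$, $r=0$, $k=1$ and

$$\Delta y_{1t}=-\kappa(\tau_t)y_{1,t-1}+u_{1t},\qquad \Delta y_{2t}=g(\tau_t)y_{1,t-1}+u_{2t}.$$

The alternative requires $\kappa>0$ and $\kappa^2+g^2\ge\rho^2$.

Suppose $g$ takes the values $\pm\rho$ at random on $N$ blocks. This is invisible when $(T\rho)^2\ll\sqrt N$. However, $\kappa$ must reach $\rho$ whenever $g$ changes sign, and smoothness keeps it at that order for a time of order $\rho^{1/s}$. The resulting mean reversion is invisible only if $TN\rho^{1+1/s}$ is small. The two requirements are compatible when $\rho\ll T^{-5s/(5s+1)}$.

With a third series, $g$ is a planar vector and can circle the origin without any mean reversion. Only the smoothness constraint $N\lesssim\rho^{-1/s}$ remains, which gives $T^{-4s/(4s+1)}$. At the other extreme, a stable matrix of odd order has a real negative eigenvalue whose modulus is at least its smallest singular value. Mean reversion is then unavoidable, and the rate is $T^{-1}$.

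In the hard bivariate cases, $\alpha(\tau)$ is nearly orthogonal to $\beta$ at most dates. GPY's interest rate estimates have a similar shape: $\beta$ is close to $(1,-1)^\top$ and the two adjustment coefficients follow very similar paths. We draw no conclusion about those data.

## 4 Conclusions

For the Gaussian time-varying VECM with $s\ge3$ bounded derivatives and a null whose non-unit roots stay away from the unit circle, we have found the detection boundary for every pair of ranks. It takes one of three forms. The classical rate survives only when the alternative has full rank and removes an odd number of common trends.

The test serves to establish that the lower bounds are sharp. It uses $s$, $L$ and $\eta$, and we have not studied its finite-sample behaviour. Adaptation to $s$, non-Gaussian upper bounds and sharp constants remain open.

## Appendix A

Appendix A.1 collects notation and known inequalities, and Appendix A.2 states the preliminary lemmas. Appendix A.3 proves the main results, and Appendix A.4 proves the lemmas.

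### A.1 Extra Notation and Known Inequalities

A subscript $t$ on a function of $\tau$ means evaluation at $\tau_t$, and $Q=I-P$. We use the relations

$$\rho_i\asymp N_i^{1/4}/T\ \ (i=4,5),\qquad \rho_4\asymp N_4^{-s},\qquad T\rho_5^{1+1/s}\asymp N_5^{-1},\qquad \delta_T=o(N_4^{-1/2}).$$

The last one holds because $s\ge3$. We also use four known facts.

**(F1)** (Carbery and Wright, 2001, Theorem 8.) If $f$ is a nonzero polynomial of degree at most two in a Gaussian vector, then $\Pr(|f|\le x\|f\|_2)\le C\sqrt x$ for all $x>0$, with $C$ universal. Hence $\Pr(|f|\le x)\ge\pi_0$ implies $\|f\|_2\le Cx/\pi_0^2$.

**(F2)** For a centred Gaussian vector $z$, $\operatorname{Var}(|z|^2)=2\operatorname{tr}\{(\operatorname{Var}z)^2\}\ge2|\operatorname{Var}z|^2$.

**(F3)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_t$ be predictable vectors, let $e_t$ be adapted, conditionally $\sigma$-sub-Gaussian scalars, and put $H=I+\sum x_tx_t^\top$. With probability at least $1-\delta$,

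$$\Big|H^{-1/2}\sum x_te_t\Big|^2\le2\sigma^2\log\{\det(H)^{1/2}/\delta\}.$$

**(F4)** If $|f^{(s)}|\le C$ on an interval of length $w$, then on that interval

$$\sup|f|+w\sup|f'|\le C\Big(w^{-1}\!\int|f|+w^s\Big).$$

This follows from Taylor's theorem and the equivalence of norms on polynomials of degree below $s$.

### A.2 Preliminary Lemmas

**Lemma A.1.** *Let $\Delta x_t=A_tx_{t-1}+\varepsilon_t$, with $x_0=0$ and $\varepsilon_t$ i.i.d. $N(0,I_m)$. Let the matrices $(A_t)$ be random and independent of $(\varepsilon_t)$. Suppose that $|A_t|\le a$, that $|EA_t|\le\nu$, and that $A_t$ is independent of $(A_{t'})_{t'\le t-\ell}$ for some $\ell\ge1$. If $T\nu\to0$ and $T^3a^4\ell\to0$, then the total variation distance between the law of $(x_t)_{t\le T}$ and that of a standard Gaussian random walk tends to zero.*

**Lemma A.2.** *Let Assumption 1 hold.*

1. *If $\theta(\cdot)$ takes values in $\Theta_1$, then $|F_tQ_t\cdots F_{t'+1}Q_{t'+1}|\le C\lambda^{t-t'}$ for large $T$ and a constant $\lambda<1$.*
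2. *Uniformly over $\mathbb H_0$, $\big\|y_t-\sum_{i\le t}SP_iGu_i\big\|_2\le C$.*
3. *$\Lambda$ has rank $m$ on $\Theta_0$.*

Part 2 is a uniform form of GPY's time-varying Granger representation.

**Lemma A.3.** *Uniformly over all models satisfying Assumption 1, the probability that condition (a) holds and $\sup_\tau|\hat\theta(\tau)-\theta(\tau)|>\delta_T$ tends to zero.*

**Lemma A.4.** *Let $X$ be a centred, mean-square continuous Gaussian process on $[0,1]$ with values in $\mathbb R^d$. Let $\Lambda(\cdot)$ be continuous, positive semidefinite and of rank $m$. Suppose that, for every dyadic $\mathcal I$,*

$$\sum_{B_j\subset\mathcal I}(X_{j/N}-X_{(j-1)/N})(X_{j/N}-X_{(j-1)/N})^\top\to\int_{\mathcal I}\Lambda$$

*in mean square as $N\to\infty$ through powers of two. Then $\operatorname{Var}(X_{\tau_0})$ has rank at least $m$ at some dyadic rational $\tau_0<1$.*

### A.3 Proofs of the Main Results

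**Proof of Theorem 2.1.** Write $\rho=\rho_T$ and $J=(I_k,0)^\top\in\mathbb R^{m\times k}$. Let $U(\tau)$ be an $m\times k$ matrix function with

$$U^\top U=I_k,\qquad J^\top U+U^\top J\le0. \tag{A.1}$$

Take $\Gamma_j=0$, $\Omega=I_d$ and

$$\Pi(\tau)=\operatorname{diag}(-I_r,A(\tau)),\qquad A(\tau)=(\rho U(\tau)-\rho^2J)J^\top .$$

Here $\beta$ consists of the first $r+k$ coordinate vectors.

By (A.1), $|(\rho U-\rho^2J)x|\ge\rho|x|$, so $\sigma_{r+k}(\Pi)\ge\rho$ for large $T$. Apart from zeros and $m-k$ ones, the eigenvalues of $F$ are those of $(1-\rho^2)I_k+\rho J^\top U$. The squared norm of this matrix is at most $(1-\rho^2)^2+\rho^2<1$. The model therefore lies in $\mathbb H_1(\rho)$ for large $T$, provided the first $s$ derivatives of $\rho U$ tend to zero uniformly.

The model with $A=0$ lies in $\mathbb H_0$. In both models the first $r$ coordinates are the same white noise, independent of the rest. The risk $\mathcal R_T(\rho)$ is at least one minus the total variation distance between this null law and any mixture of alternatives. It thus suffices to choose $U$ at random so that Lemma A.1 applies, with $a=2\rho$ and $\nu=\rho\sup_\tau|EU(\tau)|+\rho^2$. Note that $T\rho^2\to0$.

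Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

*Case 1: $T\rho\to0$.* Take $U=-J$ and $\ell=1$. This proves part 2 and the first case of (2.1).

*Case 2: $(m,k)\in\{(2,1),(2,2),(3,2)\}$.* Let $R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $U_0$ be $\binom01$, $R$ and $\binom R0$, respectively. Then $U_0^\top U_0=I_k$ and $J^\top U_0$ is skew-symmetric. Hence $U=U_0\cos\varphi-J\sin\varphi$ satisfies (A.1) for every $\varphi\in[0,\pi]$.

Put $N=N_5$ and $w=\rho_5^{1/s}$, so that $Nw\asymp(T\rho_5)^{-1}\to0$. Draw $\varphi_0,\ldots,\varphi_N$ uniformly from $\{0,\pi\}$, and draw $\zeta_j$ uniformly from $[(j-1)/N,\,j/N-w]$, all independently. On $B_j$, set

$$\varphi(\tau)=\varphi_{j-1}+(\varphi_j-\varphi_{j-1})\,\psi\{(\tau-\zeta_j)/w\}.$$

The first $s$ derivatives of $\rho U$ are $O(\rho w^{-s})=o(1)$.

Given $\zeta_j$, and for $\tau\in B_j\setminus[\zeta_j,\zeta_j+w]$, the matrix $U(\tau)$ equals $\pm U_0$ with equal probabilities. Thus $|EU(\tau)|\le2Nw$ for large $T$, and $T\nu\le C\rho/\rho_5+o(1)\to0$. The independence condition holds with $\ell=\lceil2T/N\rceil$, and $T^3a^4\ell\le C(\rho/\rho_5)^4\to0$.

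*Case 3: the remaining $(m,k)$.* Choose $U_0$ as follows, with all unspecified entries equal to zero.

- If $k\le2$, then $m-k\ge2$. Put $I_k$ in rows $k+1,\ldots,2k$.
- If $k\ge4$ is even, let the top $k\times k$ block be $\operatorname{diag}(R,\ldots,R)$.
- If $k\ge3$ is odd, then $m>k$. Let the top block be $\operatorname{diag}(R,\ldots,R,0)$ and put a one in position $(k+1,k)$.

For $O=\operatorname{diag}(O',O'')\in SO(k)\times SO(m-k)$, the matrix $U=OU_0O'^\top$ satisfies (A.1). If $O$ is Haar distributed, then $EU=0$, for the following reasons. The top block vanishes when $k\le2$. When $k\ge3$, its mean is skew-symmetric and commutes with $SO(k)$, so it is zero. The bottom block has mean zero because $O'$ and $O''$ are independent and at least one of them has mean zero.

Put $N=N_4$ and draw $O_0,\ldots,O_N$ independently from Haar measure. Let $\Xi_j$ be a measurably chosen, block-diagonal, skew-symmetric logarithm of $O_{j-1}^\top O_j$ with $|\Xi_j|\le\pi$. On $B_j$, set

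$$O(\tau)=O_{j-1}\exp\{\psi(N\tau-j+1)\Xi_j\}.$$

Since $O_{j-1}$ is independent of $\Xi_j$, each $O(\tau)$ is Haar distributed. Hence $\nu=\rho^2$. The first $s$ derivatives of $\rho U$ are $O(\rho N^s)=o(1)$. Again $\ell=\lceil2T/N\rceil$ is admissible, and $T^3a^4\ell\le C(\rho/\rho_4)^4\to0$. ∎

**Proof of Corollary 2.1.** For part 1, apply Theorem 2.1 to the test $1\{\hat r\ne r\}$.

For part 2, exchange coordinates $r+k$ and $r+k+1$ in the mixture constructed above. The null law is unchanged, so the two mixtures are at total variation distance $o(1)$. Their projectors $\beta\beta^\top$ are at distance one, and no estimate is within less than $1/2$ of both. ∎

**Proof of Theorem 2.2.**

(1). By Lemma A.2.2, $\|y_t-y_{t'}\|_2^2\le C|t-t'|$ under $\mathbb H_0$. Since $y$ is Gaussian, the moment form of Kolmogorov's criterion bounds the second moment of $\max|y_t-y_{t'}|/(T|t-t'|)^{1/4}$. So (a) fails with probability at most $C/K^2$.

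By Lemma A.3, outside a further event of probability $o(1)$, condition (b) holds and $\sup_\tau|\Lambda(\hat\theta)-\Lambda(\theta)|\le C\delta_T\le\epsilon_N$ for all $N\le N_4$.

Lemma A.2.2 also gives $D_j=\tilde D_j+e_j$. The $\tilde D_j$ are independent Gaussian vectors whose variances are the block sums of $\Lambda(\theta_t)$, and the $e_j$ are Gaussian with bounded variance. Hence, for $N\le N_4$,

$$\Big\|RC_N(\mathcal I)-\int_{\mathcal I}\Lambda(\theta)\Big\|_2\le C\{N^{-1/2}+(N/T)^{1/2}\}\le CN^{-1/2}.$$

By Chebyshev's inequality, the remaining probability that (c) fails is at most

$$CK^{-2}\sum_{\mathcal I}|\mathcal I|^2\sum_N(N\epsilon_N^2)^{-1}\le C/K^2.$$

(2)–(3). Suppose that, along a subsequence, models $\theta_T\in\mathbb H_1(\rho_T)$ are accepted with probability at least $\pi_0>0$. We show that this contradicts the assumed growth of $\rho_T$. We pass to further subsequences freely. Constants may now depend on $K$, $\pi_0$ and the subsequence, but not on $T$ or $N$.

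*Step 1: acceptance implies moment bounds.* Condition (a) and (F1) give

$$\|y_t-y_{t'}\|_2\le C(T|t-t'|)^{1/4}. \tag{A.2}$$

By Lemma A.3, acceptance and $\sup_\tau|\hat\theta-\theta_T|\le\delta_T$ occur together with probability at least $\pi_0/2$. So $\theta_T(\tau)$ is within $2\delta_T$ of $\Theta_0$ for all $\tau$. Condition (c), together with (F1) and (F2), then gives for each dyadic $\mathcal I$

$$\Big\|RC_N(\mathcal I)-\int_{\mathcal I}\Lambda(\theta_T)\Big\|_2\le C_{\mathcal I}\epsilon_N,\qquad \Big|\operatorname{Var}\big\{(T^{-1/2}D_j)_{B_j\subset\mathcal I}\big\}\Big|\le C_{\mathcal I}\epsilon_N. \tag{A.3}$$

By (A.2) and the Arzelà–Ascoli theorem, the covariance function of the linearly interpolated process $T^{-1/2}y_{T\tau}$ converges uniformly to that of a mean-square continuous Gaussian process $X$. Similarly, $\theta_T$ converges uniformly to a continuous function with values in $\Theta_0$. For fixed $N$, (A.3) passes to the limit. Lemmas A.2.3 and A.4 yield a dyadic rational $\tau_0<1$ and a $d\times m$ matrix $W$ such that $\operatorname{Var}(X_{\tau_0})W$ has rank $m$.

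*Step 2: a deterministic solution of the recursion.* For $t\ge t_0=T\tau_0$, define

$$M_t=T^{-1}E(Y_ty_{t_0}^\top)W.$$

Then $M_t=F_tM_{t-1}$ for $t>t_0$. By (A.2), $|M_t|\le C$ and $|S(M_t-M_{t'})|\le C(|t-t'|/T)^{1/4}$.

Choose a dyadic interval with left endpoint $\tau_0$, so short that $\sigma_m(SM_t)\ge c$ and $|P(\tau)-P(\tau_0)|\le1/4$ on it for large $T$. From now on, $\mathcal I$ denotes its right half.

Since $Q_tM_t=F_tQ_t\,Q_{t-1}M_{t-1}+O(1/T)$, Lemma A.2.1 gives $|Q_tM_t|\le C/T$ on $\mathcal I$. The second bound in (A.3) and the Cauchy–Schwarz inequality give

$$\sum_{B_j\subset\mathcal I}|S(M_{jT/N}-M_{(j-1)T/N})|^2\le C\epsilon_N. \tag{A.4}$$

*Step 3: reduction to an $m\times m$ matrix.* If $e=(F-I)v$, the blocks of $e$ and $v$ satisfy

$$e_0=\Pi v_0+\sum_{j\ge1}\Gamma_jv_j,\qquad e_1=e_0-v_1,\qquad e_j=v_{j-1}-v_j\quad(j\ge2). \tag{A.5}$$

In particular, $\mathcal K=\ker(F-I)=\{(x,0,\ldots,0):\beta^\top x=0\}$ does not depend on $\tau$.

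Let $V_0$ be an orthonormal basis of the range of $P(\tau_0)$ whose last $m-k$ columns span $\mathcal K$, and put $V(\tau)=P(\tau)V_0$. On $\Theta_0$ the range of $P$ lies in the first block, so $\sigma_m(SV_0)\to1$. Therefore $\sigma_m(SV(\tau))\ge1/2$ on $\mathcal I$ for large $T$.

Define $A(\tau)$ by $(F-I)V=VA$. On $\mathcal I$ it has three properties.

- **(i)** Its derivatives up to order $s$ are bounded, and $\sup|A|\to0$. Indeed, $P$ is smooth and $(F-I)P=0$ on $\Theta_0$.
- **(ii)** Its last $m-k$ columns vanish, and its eigenvalues have nonpositive real parts. Indeed, $P(\tau)$ fixes $\mathcal K$, and the eigenvalues of $I+A$ are eigenvalues of $F$.
- **(iii)** $|Ax|\ge c\rho_T$ for every unit vector $x$ supported on the first $k$ coordinates.

To prove (iii), take $v=Vx$ and $e=VAx$. By (A.5), $|v_j|\le C|e|$ for $j\ge1$, and $\rho_T|\beta^\top v_0|\le|\Pi v_0|\le C|e|$. As $\rho_T\le L$, the distance from $v$ to $\mathcal K$ is at most $C|Ax|/\rho_T$. It is also at least $\sigma_m(V)\ge1/2$.

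*Step 4: local averages of $A$ are small.* Let $Z_t=(SV_t)^+SM_t$. On $\mathcal I$, both $Z_t$ and $Z_t^{-1}$ are bounded, and $M_t=V_tZ_t+O(1/T)$. Hence

$$Z_t=(I+A_t)Z_{t-1}+O(1/T). \tag{A.6}$$

Because $(SV)^+$ is Lipschitz, $Z_t$ inherits from $SM_t$ both the Hölder bound and (A.4). Summing (A.6) over a block gives

$$Z_{jT/N}-Z_{(j-1)T/N}=\Big(T\!\int_{B_j}\!A\Big)Z_{(j-1)T/N}+O\Big(N^{-1/4}\,T\!\int_{B_j}\!|A|+N^{-1}\Big).$$

Let $\bar A_N$ be the step function of block averages of $A$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal I)$. Solving for $\int_{B_j}A$, squaring and summing over $j$, we obtain

$$\|\bar A_N\|\le C(N\epsilon_N)^{1/2}/T+CN^{-1/4}\|A\|. \tag{A.7}$$

If the coefficients are constant, then $\bar A_N=A$. A large fixed $N$ in (A.7), together with (iii), gives $\rho_T\le C/T$. This proves part 3.

*Step 5: the three rates.* Apply (F4) on dyadic intervals of length $H/N_4$, where $H$ is a power of two. Since $|A-\bar A_{N_4}|\le N_4^{-1}\sup|A'|$ on each such interval,

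$$\|A-\bar A_{N_4}\|\le CH^{-1}\|A\|+CH^{s-1}N_4^{-s}.$$

Fix $H$ large and combine this with (A.7) at $N=N_4$. Using (iii),

$$c\rho_T\le\|A\|\le C\rho_4. \tag{A.8}$$

This settles the third case of (2.1).

Next, let $\kappa=-\operatorname{tr}A$, which is nonnegative by (ii). By (i) and (A.6),

$$\log|\det Z_t|-\log|\det Z_{t-1}|=-\kappa_t+O(|A_t|^2+1/T).$$

Sum this over $\mathcal I$. The determinants are bounded above and away from zero, and $T\|A\|^2\to0$ by (A.8). Therefore

$$\int_{\mathcal I}\kappa\le C/T. \tag{A.9}$$

If $k=m$ is odd, then $A(\tau)$ has a real eigenvalue, whose modulus is at least $c\rho_T$ by (iii). By (ii), $\kappa\ge c\rho_T$, and (A.9) gives $\rho_T\le C/T$. This settles the first case.

Finally, let $(m,k)\in\{(2,1),(2,2),(3,2)\}$ and $\rho_T/\rho_5\to\infty$. Let $A_*$ be the upper left $2\times2$ block of $A$, and put $g=A_{21}-A_{12}$. By (ii), $\operatorname{tr}A_*=-\kappa$ and $\det A_*\ge0$.

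We also have $|A_*|\ge c_1\rho_T$ for some $c_1>0$. For $m=2$ this follows directly from (iii). For $m=3$, apply (iii) to a unit vector in the first two coordinates that is annihilated by the third row of $A$. It follows that

$$\kappa^2+g^2=\operatorname{tr}(A_*^\top A_*)+2\det A_*\ge c_1^2\rho_T^2. \tag{A.10}$$

Take $N=N_5$, and call a block $B_j\subset\mathcal I$ bad if $\kappa>c_1\rho_T/2$ somewhere on it. Let $w=c_2\rho_T^{1/s}$ with $c_2$ small. By (A.8), $w\le C/N_4\le1/N_5$ for large $T$. Applying (F4) to a subinterval of length $w$ that contains such a point shows that $\int_{B_j}\kappa\ge c\rho_T^{1+1/s}$ for every bad block. By (A.9), the number of bad blocks is at most $C/(T\rho_T^{1+1/s})=o(N_5)$.

On every other block, (A.10) gives $|g|\ge c_1\rho_T/2$, so the continuous function $g$ has constant sign there. Thus $\|\bar A_{N_5}\|\ge c\rho_T$. On the other hand, (A.7) and (A.8) give

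$$\|\bar A_{N_5}\|\le C\rho_5+CN_5^{-1/4}\rho_4\le C\rho_5,$$

because $1/(4s+1)\le2/(5s+1)$. This contradiction settles the second case.

Since $K$ can be taken arbitrarily large in part 1, we conclude that $\mathcal R_T(\rho_T)\to0$. ∎

### A.4 Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** The argument is a discrete-time use of the link between information and causal filtering (Duncan, 1970).

Fix $H>0$ and replace the drift by $\mu_t=A_tx_{t-1}1\{|x_{t-1}|\le H\sqrt T\}$. Then $|\mu_t|\le b:=aH\sqrt T$, and $b\to0$. Let $\tilde{\mathbb P}$ be the resulting law of the path and $\mathbb P_0$ the random walk law. The original law agrees with $\tilde{\mathbb P}$ on the event $\{\max_t|x_t|\le H\sqrt T\}$. By Kolmogorov's maximal inequality, the complement of this event has $\mathbb P_0$-probability at most $m/H^2$. Since $H$ is arbitrary, it suffices to prove that $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_0)\to0$.

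Given $x_{<t}=(x_1,\ldots,x_{t-1})$, the increment $\Delta x_t$ is a Gaussian location mixture. Its Kullback–Leibler divergence from $N(0,I)$ is at most its chi-square divergence, which for $b\le1$ satisfies

$$Ee^{\mu^\top\mu'}-1\le|E(\mu_t\mid x_{<t})|^2+b^4.$$

Here $\mu$ and $\mu'$ are independent draws from the conditional law of $\mu_t$.

Next, expand the mutual information $\mathrm{MI}(A_t;x_{<t})$ by the chain rule. The terms up to time $t-\ell$ vanish, because $A_t$ is independent of $(x_1,\ldots,x_{t-\ell})$. Each remaining term is at most the expected divergence from $N(0,I)$ of a Gaussian mixture with means bounded by $b$. By convexity, this is at most $b^2/2$. Pinsker's inequality now gives

$$E|E(A_t\mid x_{<t})-EA_t|^2\le2a^2\,\mathrm{MI}(A_t;x_{<t})\le a^2\ell b^2.$$

Summing over $t$,

$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_0)\le T\{2H^2T(\nu^2+a^2\ell b^2)+b^4\}\le2H^2(T\nu)^2+3H^4T^3a^4\ell\to0.\qquad∎$$

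**Proof of Lemma A.2.**

(1). On the compact set $\Theta_1$, the spectral radius of $FQ$ is at most $1-3\eta/4$. Hence $|(FQ)^{j_0}|\le1/4$ on $\Theta_1$ for some $j_0$. A product of $j_0$ consecutive factors differs from such a power by $O(1/T)$, so its norm is at most $1/2$ for large $T$.

(2). Under $\mathbb H_0$, the range of $P_t$ is the fixed space $\ker(F-I)$. Thus $P_tF_t=P_t$, $P_tP_{t-1}=P_{t-1}$ and $Q_tP_{t-1}=0$. With $f_t=Q_tY_t$, we get

$$f_t=F_tQ_tf_{t-1}+Q_tGu_t,\qquad P_tY_t=P_{t-1}Y_{t-1}+(P_t-P_{t-1})f_{t-1}+P_tGu_t.$$

Part 1 gives $\|f_t\|_2\le C$. Summing the second identity and using $|P_t-P_{t-1}|\le C/T$ proves the claim.

(3). Any value of $Y_p$ can be reached by a choice of $u_1,\ldots,u_p$, so the columns of $G,FG,\ldots,F^{p-1}G$ span $\mathbb R^{dp}$. Since $PF=P$, the matrices $PG$ and $P$ have the same range. This range has dimension $m$, and $S$ is injective on it by (A.5). ∎

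**Proof of Lemma A.3.** Under (a), $|Y_t|\le C\sqrt T$. Fix a window. Each bound below holds on (a) outside an event of probability $O(T^{-2})$, so a union bound covers all windows.

We first bound the Gram matrix $\mathcal G=\sum Y_{t-1}Y_{t-1}^\top$ from below. For positive multiples $t$ of $p$ with $t+1$ in the window, write $Y_t=\mu_t+\xi_t$, where $\mu_t$ is the conditional mean given the data up to $t-p$. On (a), $|\mu_t|\le C\sqrt T$. The $\xi_t$ are independent Gaussian vectors with variances between $cI$ and $CI$. This is because the map from $(u_{t-p+1},\ldots,u_t)$ to $(y_{t-p+1},\ldots,y_t)$ is bounded and block triangular with identity diagonal.

With $H=I+\sum\mu_t\mu_t^\top$ and any unit vector $x$, completing the square gives

$$1+x^\top\mathcal Gx\ge\sum(x^\top\xi_t)^2-\Big|H^{-1/2}\sum\mu_t\xi_t^\top\Big|^2\ge cn-C\log T.$$

The last step uses Bernstein's inequality for the entries of $\sum\xi_t\xi_t^\top$, and (F3) for each coordinate of $\xi_t$. Hence $\mathcal G\ge cnI$.

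Let $\Phi$ be the value of $[\Pi,\Gamma_1,\ldots,\Gamma_{p-1}]$ at the start of the window. Then $\Delta y_t=\Phi Y_{t-1}+b_t+u_t$, where $|b_t|\le Cn/\sqrt T$, so that $\sum|b_t|^2\le C$. By (F3),

$$|(\hat\Phi-\Phi)\mathcal G^{1/2}|=\Big|\sum(b_t+u_t)Y_{t-1}^\top\mathcal G^{-1/2}\Big|\le C\sqrt{\log T}.$$

Therefore $|\hat\Phi-\Phi|\le C\sqrt{\log T/n}$, and the residuals satisfy $\sum|\hat u_t-u_t|^2\le C\log T$. Bernstein's inequality for $\sum u_tu_t^\top$ then gives the same rate for $\hat\Omega$. Finally, $\theta$ varies by $O(n/T)$ over the window, and $\sqrt{\log T/n}+n/T=o(\delta_T)$. ∎

**Proof of Lemma A.4.** Let $q$ be the maximal rank of $\operatorname{Var}(X_\tau)$. It is attained on an open set, and hence at a dyadic rational $\tau_0<1$. Suppose $q<m$. Counting dimensions, there is a vector $b$ in the kernel of $\operatorname{Var}(X_{\tau_0})$ with $b^\top\Lambda(\tau_0)b>0$.

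Let $X'_\tau\in\mathbb R^q$ be the coordinates of the projection of $X_\tau$ on the range of $\operatorname{Var}(X_{\tau_0})$. Near $\tau_0$, $\operatorname{Var}(X'_\tau)$ is nonsingular. By the maximality of $q$, we have $b^\top X_\tau=\gamma(\tau)^\top X'_\tau$ almost surely, where the regression coefficient $\gamma$ is continuous and $\gamma(\tau_0)=0$.

Let $\mathcal I$ be a short dyadic interval with left endpoint $\tau_0$. For $B_j\subset\mathcal I$, put $z_j=b^\top(X_{j/N}-X_{(j-1)/N})$ and $\gamma_j=\gamma(j/N)-\gamma((j-1)/N)$. The vector $z=(z_j)$ splits as $z^{(1)}+z^{(2)}+z^{(3)}$, where

$$z^{(1)}_j=\gamma_j^\top X'_{\tau_0},\qquad z^{(2)}_j=\gamma_j^\top(X'_{(j-1)/N}-X'_{\tau_0}),\qquad z^{(3)}_j=\gamma(j/N)^\top(X'_{j/N}-X'_{(j-1)/N}).$$

For $\mathcal I$ short enough and all large $N$, three bounds hold.

- By hypothesis, $\|z\|_2^2\ge c|\mathcal I|$.
- By mean-square continuity and the nonsingularity of $\operatorname{Var}(X'_{\tau_0})$, $\|z^{(2)}\|_2\le\|z^{(1)}\|_2/5$.
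- Since $\gamma(\tau_0)=0$, $\|z^{(3)}\|_2^2\le C|\mathcal I|\sup_{\mathcal I}|\gamma|^2\le\|z\|_2^2/25$.

These imply $\|z^{(1)}\|_2\le\tfrac32\|z\|_2$, and then $\|z-z^{(1)}\|_2\le\tfrac12\|z\|_2$.

The vector $z^{(1)}$ lies in a deterministic subspace of dimension at most $q$. The projection of $z$ on this subspace therefore has second moment at least $\tfrac34c|\mathcal I|$. That second moment is also at most $q|\operatorname{Var}z|$. By hypothesis $\operatorname{Var}(|z|^2)\to0$, so (F2) gives $|\operatorname{Var}z|\to0$, a contradiction. ∎
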